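# A Fourth-Root Generalization Bound for Linear Classifiers on k-Means Label-Specific Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

LIFT, the original method of label-specific representation learning, describes an instance by its Euclidean distances to $K$ cluster centers computed separately for each label. The available dimension-free generalization bounds have order $\sqrt{K/n}$. However, LIFT takes $K$ proportional to the sample size $n$, and in that regime these bounds do not tend to zero. We determine the dependency on $K\le n$ for bounded inputs, linear classifiers of bounded norm, and bounded Lipschitz surrogates of Hamming Loss. Up to a logarithmic factor, the worst-case generalization gap is $K^{1/4}/\sqrt n$, even though centers and classifiers are fitted on the same labelled sample. The upper bound covers all prototypes in the convex hull of the sample, and the lower bound holds for exact k-means. The order $\sqrt{K/n}$ returns if prototypes may leave the hull by a constant distance, or if distances are measured in a suitable nearly Euclidean norm. We also prove that LIFT with near-optimal clustering, a fixed clustering ratio and a linear SVM of fixed cost is consistent for Hamming Loss under every boundedly supported distribution on $\mathbb R^d$.

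## 1 Introduction

In multi-label learning, different labels may be best recognized from different properties of an instance. Label-specific representation learning (LSRL) therefore builds one representation per label. Its first method, LIFT [Zhang and Wu, 2015], clusters the positive and the negative instances of each label, maps an instance to its distances from the $K$ resulting centers, and trains a binary classifier on these distances. The original implementation uses a linear support vector machine (SVM).

Zhang and Zhang [2024] began the generalization analysis of LSRL. For LIFT they state a bound of order $\widetilde O(\sqrt{K/n})$, which they regard as nearly optimal in view of the lower bound for clustering of Bartlett et al. [1998]. But LIFT sets the number of clusters to a fixed fraction, one tenth in the original experiments, of the size of the smaller class. Thus $K$ grows linearly with $n$, and $\sqrt{K/n}$ stays constant. This raises a question: **does LIFT generalize, independently of the dimension, with the number of prototypes that it actually uses?**

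There are two obstacles. First, the representation has $K$ coordinates and norm of order $\sqrt K$, so both parameter counting and the usual norm-based analysis give $\sqrt{K/n}$. Second, the prototypes depend on the labelled sample. The standard remedy is a bound that is uniform over all prototype locations, and we show that such a bound cannot in general improve on $\sqrt{K/n}$.

We answer the question positively using two properties of LIFT: its distances are Euclidean, and its prototypes are averages of training instances. For bounded inputs and linear classifiers, our contributions are as follows.

- We prove a bound of order $K^{1/4}\log^{3/4}(en)/\sqrt n$ for bounded weights and bounded Lipschitz surrogates of Hamming Loss. It depends on neither the dimension nor the number $c$ of labels. Other bounded $\ell_\infty$ Lipschitz losses cost a further factor $\widetilde O(\sqrt c)$.
- We give lower bounds for exact k-means that match in $K$ and $c$ up to logarithms. Under LIFT's own rule for $K$, the worst-case rate for surrogate Hamming Loss is $\widetilde\Theta(n^{-1/4})$. We also show that neither of the two properties above can be dropped.
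- We prove that LIFT with near-optimal clustering is consistent for Hamming Loss in every fixed dimension, with no parameter tuned to $n$.

## 2 Related Work

### 2.1 Learning with Distances to Prototypes

Balcan et al. [2008] analyze linear classifiers on similarities to random landmarks. For weights of $\ell_1$ norm $L$ and margin $\gamma$, their sample complexity scales as $(L/\gamma)^2$. For Euclidean distances we obtain linear scaling, even with label-dependent landmarks in the convex hull of the sample. Ashlagi et al. [2026] study margin learnability of combinations of distance functions in general metric spaces. Györfi and Weiss [2021] prove consistency of prototype rules that vote within Voronoi cells, which is a different classifier from LIFT.

### 2.2 Generalization Bounds and Related Techniques

The order $\sqrt{K/n}$ is what the standard Rademacher analysis of linear classes gives [Bartlett and Mendelson, 2002]. To our knowledge no smaller dimension-free order was known for LIFT. The closest quantitative results concern coresets. Phillips and Tai [2020], for kernel density estimates, and Huang et al. [2023], for the Euclidean 1-median, improve the size $\varepsilon^{-2}$ to $\widetilde O(\sqrt d/\varepsilon)$. These are also quadratic improvements, but they allow arbitrary query points and pay a factor $\sqrt d$.

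We use several known ideas. The representation of distance by Gaussian kernels is due to Schoenberg [1938], and the associated kernel is studied by Sejdinovic et al. [2013]. Covering a class in stages along a factorization follows the approach of Williamson et al. [2001]. Symmetrization for sample-dependent classes is treated by Foster et al. [2019]. The factor $\sqrt c$ for $\ell_\infty$ Lipschitz losses appears in Foster and Rakhlin [2019].

## 3 Preliminaries

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{-1,+1\}^c$, where $\mathcal X\subset\mathbb R^d$. For $f=(f_1,\dots,f_c)$ and a loss $\ell$, the expected and empirical risks are
$$\mathcal R(f)=\mathbb E\,\ell(f(x),y),\qquad \widehat{\mathcal R}_D(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).$$
The *generalization gap* of a class, which may depend on $D$, is $\mathbb E\sup_f[\mathcal R(f)-\widehat{\mathcal R}_D(f)]$. Unmarked norms are Euclidean or Hilbert norms. The letter $C$ denotes absolute constants that may change from line to line.

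### 3.1 k-Means Clustering-Based Representations

Let $K$ be even. For each label $j$, LIFT computes $K/2$ centers for the positive instances and $K/2$ for the negative instances. An empty side contributes none. With these prototypes $z_{jk}$, its function class is
$$\mathcal F_{\rm LIFT}=\Big\{f:\ f_j(x)=\sum_k w_{jk}\|x-z_{jk}\|,\ \ \|w_j\|_2\le\Lambda,\ j\in[c]\Big\}.$$
This is the class of Zhang and Zhang [2024, Section 5.1] with the identity as outer mapping. The *ratio rule* of LIFT uses $\lceil r\min(n_j^+,n_j^-)\rceil$ centers per side, where $r\in(0,1]$ and $n_j^\pm$ are the sizes of the two sides.

We use two properties of the clustering, both of which exact k-means has.

- **(K1)** Every center lies in $Q_D=\operatorname{conv}\{x_1,\dots,x_n\}$.
- **(K2)** The k-means cost on each side is within a fixed factor of the optimum.

The generalization upper bounds need only (K1), so they also cover Lloyd's algorithm. They hold for a larger class. For $Q\subset\mathbb R^d$, let $\mathcal F(Q,L)$ consist of all $f$ whose components have the form
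$$f_j(x)=\sum_k w_{jk}\|x-z_{jk}\|,\qquad z_{jk}\in Q,\quad \|w_j\|_1\le L,$$
with any finite number of terms. Then $\mathcal F_{\rm LIFT}\subset\mathcal F(Q_D,\Lambda\sqrt K)$. We write $Q^\eta$ for the set of points within distance $\eta$ of $Q$.

### 3.2 Related Evaluation Metrics

For a base loss $\ell_b$, the surrogate Hamming Loss and Subset Loss are
$$\ell_H(f(x),y)=\frac1c\sum_{j=1}^c\ell_b(y_jf_j(x)),\qquad \ell_S(f(x),y)=\max_{j\in[c]}\ell_b(y_jf_j(x)).$$
The lower bounds use the *ramp loss* $\ell_b(t)=\frac12-\operatorname{clip}(t)$, where $\operatorname{clip}$ is the projection onto $[-\frac12,\frac12]$. It is 1-Lipschitz and takes values in $[0,1]$.

### 3.3 Related Complexity Measures

With independent uniform signs $\sigma_i$, the empirical Rademacher complexity of a loss class is
$$\widehat{\mathfrak R}_D(\ell\circ\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\ell(f(x_i),y_i).$$
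For a subset $V$ of a Hilbert space, $\mathcal N(V,\varepsilon)$ is the least number of balls of radius $\varepsilon$ that cover $V$. The Gaussian width of $V$ is $\mathfrak G(V)=\mathbb E\sup_{v\in V}G_v$, where $G$ is the centered Gaussian process with $\mathbb E G_uG_v=\langle u,v\rangle$.

## 4 General Bounds for Distance Representations

We first state the assumptions, then give two lemmas and derive the upper bounds. Complete proofs are in the appendix.

**Assumption 1.** $\mathcal X$ is contained in $\mathbb B=\{x\in\mathbb R^d:\|x\|\le R\}$.

**Assumption 2.** One of the following holds.

- **(a)** $\ell=\ell_H$, where $\ell_b:\mathbb R\to[0,M]$ is $\rho$-Lipschitz. In this case put $\Gamma=1$.
- **(b)** $\ell$ takes values in $[0,M]$ and is $\rho$-Lipschitz in its first argument with respect to the $\ell_\infty$ norm. In this case put $\Gamma=\sqrt c\,\log^{3/2}(en)$.

Schoenberg's embedding writes distance as an inner product, but it is only $\frac12$-Hölder in the prototype. We need a version that is Lipschitz up to a small remainder.

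**Lemma 1.** *Let $0<s_0\le R$ and $J=1+\log(R/s_0)$. There are a Hilbert space $\mathbb H$ and maps $\Phi:\mathbb B\to\mathbb H$ and $\Psi,\Psi_0:\mathbb R^d\to\mathbb H$ such that*
$$\|x-z\|=\langle\Phi(x),\Psi(z)+\Psi_0(z)\rangle,$$
*where $\|\Phi(x)\|\le1$, $\Psi$ is $4J$-Lipschitz, $\|\Psi(0)\|\le4JR$, and $\|\Psi_0(z)\|\le4Js_0$.*

*Proof Sketch.* Write distance as an integral of Gaussian kernels over their bandwidth $s$. For $s\in[s_0,R]$, divide the features of $x$ by $\sqrt s$ and multiply those of $z$ by $\sqrt s$. Each dyadic range of bandwidths then adds a constant to $\|\Phi\|^2$ and to the squared Lipschitz constant of $\Psi$. Smaller bandwidths form $\Psi_0$.

**Lemma 2.** *Let Assumption 2 hold, let $\Phi$ map $\mathcal X$ into the unit ball of a Hilbert space, and let $V$ be a subset of that space. Put $\mathcal F_V=\{x\mapsto(\langle v_j,\Phi(x)\rangle)_{j\le c}:v_j\in V\}$. For all $D$ and $\varepsilon>0$,*
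$$\widehat{\mathfrak R}_D(\ell\circ\mathcal F_V)\le\frac{C\Gamma}{\sqrt n}\Big(\rho\varepsilon+M\sqrt{\log\mathcal N(V,\varepsilon)}\Big).$$

*Proof Sketch.* Apply contraction inside each ball of a cover, and use boundedness of the loss to pay for the choice of the ball.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $L>0$, $\eta\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F(Q_D^\eta,L)$ satisfies*
$$\mathcal R(f)\le\widehat{\mathcal R}_D(f)+C\Gamma\left(\sqrt{\frac{M\rho LR}{n}}\,\log^{3/4}(en)+\frac{\rho L\eta\log(en)}{\sqrt n}\right)+M\sqrt{\frac{2\log(1/\delta)}{n}}.$$
*In particular, under (K1) and with at most $K$ prototypes per label, with the same probability every $f\in\mathcal F_{\rm LIFT}$ satisfies*
$$\mathcal R(f)\le\widehat{\mathcal R}_D(f)+C\Gamma\sqrt{M\rho\Lambda R}\;\frac{K^{1/4}\log^{3/4}(en)}{\sqrt n}+M\sqrt{\frac{2\log(1/\delta)}{n}}.$$
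*In both cases the middle term also bounds the generalization gap.*

*Proof Sketch.* After symmetrization, the prototypes lie near the convex hull of $2n$ points, whose Gaussian width is $O(R\sqrt{\log(en)})$. By Lemma 1, the classifiers correspond to vectors near a set of width $W=O(LR\log^{3/2}(en))$. Sudakov's inequality and Lemma 2 lead to the expression $\rho\varepsilon+MW/\varepsilon$, whose minimum is $2\sqrt{M\rho W}$.

**Remark 1.** Applying contraction to the whole class would make the bound linear in $L$, since the Rademacher complexity of the underlying functions is homogeneous in $L$. The square root comes from applying it only inside small balls. For a margin loss, $M=1$ and $\rho=1/\gamma$. The sample complexity for $\eta=0$ is then linear in $LR/\gamma$, up to logarithms, rather than quadratic.

Theorem 1 does not assume bounded outputs. Zhang and Zhang [2024] do assume $|f_j|\le B$. When this holds on a convex domain, a shorter argument gives a bound that has no logarithm for Hamming Loss.

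**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\mathcal X$ be convex, and fix $L,B>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F(\mathcal X,L)$ with $\max_j\sup_{\mathcal X}|f_j|\le B$ satisfies*
$$\mathcal R(f)\le\widehat{\mathcal R}_D(f)+C\Gamma\rho\sqrt{\frac{BLR}{n}}+M\sqrt{\frac{2\log(1/\delta)}{n}}.$$

*Proof Sketch.* The squared kernel norm of a component is a weighted sum of its own values, so it is $O(LB)$ rather than $O(L^2R)$.

## 5 Tightness and Consistency for LIFT

Throughout this section the clustering satisfies (K1) and (K2). In Subsections 5.1 and 5.2, $R=1$, the base loss is the ramp loss, and $c_0,K_0>0$ are absolute constants. The dimension and the distribution in a lower bound may depend on all parameters.

### 5.1 Lower Bounds for k-Means Prototypes

**Theorem 3.** *Let $K_0\le K\le n$, $1\le\Lambda\le K^{1/4}$ and $c\ge1$.*

1. *For Hamming Loss, some distribution gives $\mathcal F_{\rm LIFT}$ a generalization gap of at least $c_0\sqrt{\Lambda\sqrt K/n}$.*
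2. *For Subset Loss, some distribution gives it a gap of at least $c_0\min\{1,\sqrt{c\Lambda\sqrt K/n}\}$.*

*In both cases $\mathcal X$ is a simplex, and the bound persists if the class is restricted by $\max_j\sup_{\mathcal X}|f_j|\le4$.*

**Remark 2.** Theorem 1 is therefore tight up to logarithms, and Theorem 2 is tight up to constants for Hamming Loss. In part 1 all functions have the same expected risk, so the empirical risk minimizer itself attains the gap.

Part 2 shows that the factor $\sqrt c$ in $\Gamma$ is necessary. In particular, the label-independent form of Theorems 1 and 2 of Zhang and Zhang [2024] does not hold for every $\ell_\infty$ Lipschitz loss. In their inequality (9), a supremum over $c$ separate weight vectors is evaluated as a supremum over one.

**Corollary 1.** *Fix $r\in(0,1]$ and $\Lambda\ge1$. Under the ratio rule, the supremum over dimensions and distributions of the generalization gap of LIFT for Hamming Loss is $\Omega(n^{-1/4})$ and $O(n^{-1/4}\log^{3/4}n)$.*

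### 5.2 Lower Bounds for Other Prototypes and Other Distances

**Theorem 4.** *Let $K_0\le K\le n$ and $\Lambda\ge1$, and consider Hamming Loss.*

1. *Let $0<\eta\le1$. If the $K$ prototypes may be chosen anywhere in $Q_D^\eta$, some distribution gives a generalization gap of at least $c_0\min\{1,\eta\Lambda\sqrt{K/n}\}$.*
2. *Let $0<\theta\le1$. There are a norm $N$ with $\|x\|\le N(x)\le(1+\theta)\|x\|$ and a distribution such that LIFT, with k-means prototypes and features $N(x-z_{jk})$, has a gap of at least $c_0\theta\sqrt{K/n}$.*

**Remark 3.** Part 1 shows that the term containing $\eta$ in Theorem 1 is also necessary. For fixed $\Lambda$ and up to logarithms, prototypes can move a distance $K^{-1/4}$ away from the hull without changing the rate, and no farther. When $K$ is proportional to $n$ and $\eta$ or $\theta$ is fixed, either modification leaves a gap bounded away from zero.

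### 5.3 Consistency with Fixed Parameters

In practice the weights are penalized rather than constrained. For each label, the linear SVM with cost $\lambda$ minimizes
$$\frac12\|w\|^2+\lambda\sum_{i=1}^n\Big(1-y_{ij}\Big(b+\sum_kw_k\|x_i-z_{jk}\|\Big)\Big)_+\tag{1}$$
over $(w,b)$ and predicts the sign of the resulting function. A label that takes only one value in $D$ is predicted to have that value.

**Theorem 5.** *Fix $d$, $c$, $r\in(0,1]$ and $\lambda>0$. For every distribution satisfying Assumption 1, the 0/1 Hamming risk of LIFT with the ratio rule and the classifier (1) converges in probability to the Bayes Hamming risk.*

**Remark 4.** Comparing (1) with its value at zero gives only $\|w\|_1=O(n)$. The standard bound then grows like $\sqrt n$, while the order $\sqrt{L/n}$ is constant. In any fixed dimension Lemma 2 gains a further power of $n$, which is enough for consistency.

## 6 Discussion

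The lower-bound constructions explain the two exponents. A free prototype $m^{-1/2}\sum_a\xi_ae_a$ stores $m$ signs $\xi_a$, each with amplitude $m^{-1/2}$. Total weight $L$ can therefore fit about $L^2$ signs. An average of the vectors $\xi_ae_a$ stores them with amplitude $1/m$, so the same weight fits only about $L$. Theorem 1 says that, up to logarithms, no arrangement of prototypes in the hull does better. The quality of the clustering plays no role in this bound.

Our results concern a linear second stage, and we claim no improvement for arbitrary Lipschitz outer mappings. The lower bounds concern the gap between expected and empirical risk, not minimax excess risk. Without bounded outputs, a factor $\log^{3/4}n$ remains between our upper and lower bounds for Hamming Loss.

## 7 Conclusion

For bounded inputs, weights and Lipschitz losses, the worst-case generalization gap of linear LIFT grows as the fourth root of the number of prototypes, up to logarithms. This gives a vanishing dimension-free guarantee under LIFT's own rule for choosing that number. The exact logarithmic factor and the corresponding exponents for $\ell_p$ distances remain open.

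## A Appendix

### A.1 Appendix Outline

- Subsection A.2 states the standard tools and proves two auxiliary lemmas.
- Subsection A.3 proves the upper bounds (Lemmas 1 and 2, Theorems 1 and 2).
- Subsection A.4 proves the lower bounds and consistency (Theorems 3–5, Corollary 1).

### A.2 Preliminaries

#### A.2.1 Standard tools

For (T1)–(T4), see Ledoux and Talagrand [1991, Chapters 3 and 4].

- **(T1) Sudakov–Fernique.** If $\Psi$ is $\kappa$-Lipschitz on $T$, then $\mathfrak G(\Psi(T))\le\kappa\,\mathfrak G(T)$.
- **(T2) Sudakov.** $\varepsilon\sqrt{\log\mathcal N(V,\varepsilon)}\le C\,\mathfrak G(V)$.
- **(T3) Dual Sudakov.** If $\|u_1\|,\dots,\|u_n\|\le1$, the unit ball has a $t$-cover in the seminorm $\max_i|\langle\cdot,u_i\rangle|$ of size at most $\exp(Ct^{-2}\log(en))$.
- **(T4) Contraction.** For $\rho$-Lipschitz functions $\varphi_i$ and $A\subset\mathbb R^n$, $\mathbb E\sup_{a\in A}\sum_i\sigma_i\varphi_i(a_i)\le\rho\,\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i$.
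- **(T5) Dudley's integral** [Srebro et al., 2010]. A class with empirical $\ell_\infty$ covering numbers $\mathcal N_\infty(t)$ has Rademacher complexity at most $4\alpha+12n^{-1/2}\int_\alpha^\infty\sqrt{\log\mathcal N_\infty(t)}\,dt$ for every $\alpha>0$.
- **(T6) Bounded differences.** If changing one of $n$ independent signs changes $Z$ by at most $2M/n$, then $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2M^2/(2n)}$.
- **(T7) Convex hulls** [Carl, 1997]. In a Hilbert space, $\mathcal N(T,\varepsilon)=O(\varepsilon^{-v})$ as $\varepsilon\to0$ implies $\log\mathcal N(\operatorname{conv}T,\varepsilon)=O(\varepsilon^{-2v/(v+2)})$.

#### A.2.2 Sample-dependent classes

**Lemma 3.** *Let $\ell\in[0,M]$, and let $\mathcal F(S)$ depend only on the set of instances in $S$ and increase with that set. Suppose $\widehat{\mathfrak R}_D(\ell\circ\mathcal F(D\cup D'))\le\beta$ for all samples $D,D'$ of size $n$. Then $\Delta=\sup_{f\in\mathcal F(D)}[\mathcal R(f)-\widehat{\mathcal R}_D(f)]$ satisfies $\mathbb E\Delta\le2\beta$. With probability at least $1-\delta$, it satisfies $\Delta\le2\beta+M\sqrt{2\log(1/\delta)/n}$.*

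*Proof.* Let $D'$ be an independent copy of $D$, and put
$$Z_\sigma=\sup_{f\in\mathcal F(D\cup D')}\frac1n\sum_i\sigma_i\big[\ell(f(x_i'),y_i')-\ell(f(x_i),y_i)\big].$$
Then $\Delta\le\mathbb E_{D'}Z_{(1,\dots,1)}$. Swapping the $i$-th examples of $D$ and $D'$ preserves the class, so the law of $Z_\sigma$ does not depend on $\sigma$. Given $D$ and $D'$, we have $\mathbb E_\sigma Z_\sigma\le2\beta$, which proves the first claim. Jensen's inequality and (T6) give $\mathbb Ee^{t\Delta}\le e^{2t\beta+t^2M^2/(2n)}$ for $t>0$. Markov's inequality gives the second claim. ∎

#### A.2.3 Sums of signs in random cells

**Lemma 4.** *Let $t_1,\dots,t_n$ be i.i.d., taking each value in $[T]$ with probability $p/T$, where $\frac14\le p\le1$. Let $\sigma_i$ be uniform signs, independent of each other and of the $t_i$. Put*
$$Y_t=\sum_{i:t_i=t}\sigma_i,\qquad Z=\frac1n\sum_{t=1}^T|Y_t|,\qquad \kappa=\min\{1,\sqrt{T/n}\}.$$
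*Then $\mathbb EZ\ge\kappa/8$. Moreover, $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge\kappa/16$ for every event $\mathcal E$ of probability at least $1-2^{-8}$.*

*Proof.* With $\mu=np/T$, we have $\mathbb EY_t^2=\mu$ and $\mathbb EY_t^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|Y_t|\ge\mu/\sqrt{1+3\mu}$, so $\mathbb EZ\ge p/\sqrt{1+3\mu}\ge\kappa/8$.

Also $Z\le1$ and $\mathbb EZ^2\le Tn^{-2}\sum_t\mathbb EY_t^2\le T/n$, so $\mathbb EZ^2\le\kappa^2$. By Cauchy–Schwarz, $\mathbb E[Z\mathbf 1_{\mathcal E^c}]\le\kappa/16$. ∎

### A.3 General Bounds for Distance Representations

#### A.3.1 Proof of Lemma 1

**Step 1: Schoenberg's representation.** Let $g$ be Gaussian with mean zero and covariance $\frac2\pi I_d$. For $s>0$, put
$$\psi_s(x)=e^{\mathrm i\langle g,x\rangle/s}-1,\qquad k_s(x)=\mathbb Ee^{\mathrm i\langle g,x\rangle/s}=e^{-\|x\|^2/(\pi s^2)}.$$
Regard $\psi_s(x)$ as an element of $L_2$ with the real inner product $\operatorname{Re}\mathbb E[u\bar v]$. Then
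$$\langle\psi_s(x),\psi_s(z)\rangle=(1-k_s(x))+(1-k_s(z))-(1-k_s(x-z)),$$
$$\|\psi_s(x)-\psi_s(z)\|^2=2(1-k_s(x-z))\le\min\{2,\|x-z\|^2/s^2\}.\tag{2}$$
Since $\int_0^\infty(1-e^{-b/s^2})\,ds=\sqrt{\pi b}$, we have $\int_0^\infty(1-k_s(x))\,ds=\|x\|$. Hence $\psi(x)=(\psi_s(x))_{s>0}$ belongs to $L_2((0,\infty);L_2)$, and
$$\langle\psi(x),\psi(z)\rangle=\|x\|+\|z\|-\|x-z\|.\tag{3}$$

**Step 2: Reweighting.** Let $a(s)=\min\{R,\max\{s,s_0\}\}$. In $\mathbb H=\mathbb R^2\oplus L_2((0,\infty);L_2)$, define
$$\widetilde\Phi(x)=\Big(\tfrac{\|x\|}R,\ 1,\ \big(-a(s)^{-1/2}\psi_s(x)\big)_s\Big),$$
$$\widetilde\Psi(z)=\Big(R,\ \|z\|,\ \big(\mathbf 1_{s\ge s_0}\,a(s)^{1/2}\psi_s(z)\big)_s\Big),\qquad \widetilde\Psi_0(z)=\Big(0,\ 0,\ \big(\mathbf 1_{s<s_0}\,s_0^{1/2}\psi_s(z)\big)_s\Big).$$
By (3), $\langle\widetilde\Phi(x),\widetilde\Psi(z)+\widetilde\Psi_0(z)\rangle=\|x-z\|$. By (2) and $\psi_s(0)=0$, for $x\in\mathbb B$,
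$$\|\widetilde\Phi(x)\|^2\le2+\int_0^{s_0}\frac{2\,ds}{s_0}+\int_{s_0}^R\frac{2\,ds}s+\int_R^\infty\frac{R\,ds}{s^2}\le5J,$$
$$\|\widetilde\Psi(z)-\widetilde\Psi(z')\|^2\le\|z-z'\|^2\Big(1+\int_{s_0}^R\frac{ds}s+\int_R^\infty\frac{R\,ds}{s^2}\Big)\le2J\|z-z'\|^2.$$
Also $\|\widetilde\Psi(0)\|=R$ and $\|\widetilde\Psi_0(z)\|^2\le2s_0^2$. Dividing $\widetilde\Phi$ by $\sqrt{5J}$ and multiplying the other two maps by $\sqrt{5J}$ proves the lemma. ∎

#### A.3.2 Proof of Lemma 2

Put $N=\mathcal N(V,\varepsilon)$. By (T6) and the maximal inequality for subgaussian variables, any $T$ classes with values in $[0,M]$ satisfy
$$\widehat{\mathfrak R}_D\Big(\bigcup_{t\le T}\mathcal G_t\Big)\le\max_t\widehat{\mathfrak R}_D(\mathcal G_t)+M\sqrt{\frac{2\log T}n}.\tag{4}$$

**Case (a).** The complexity is at most the average over $j$ of the complexities of $\{\ell_b(y_j\langle v,\Phi(x)\rangle):v\in V\}$. When $v$ ranges over one ball of radius $\varepsilon$, (T4) gives the bound
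$$\frac{\rho\varepsilon}n\,\mathbb E\Big\|\sum_i\sigma_i\Phi(x_i)\Big\|\le\frac{\rho\varepsilon}{\sqrt n},$$
since the center of the ball contributes zero in expectation. Apply (4) with $T=N$.

**Case (b).** The set $V^c$ is covered by $N^c$ products of balls. Fix one product and apply (T3) to each factor. The Lipschitz property shows that its loss class has
$$\log\mathcal N_\infty(t)\le Cc\rho^2\varepsilon^2t^{-2}\log(en),$$
and $\mathcal N_\infty(t)=1$ for $t\ge\rho\varepsilon$. By (T5) with $\alpha=\rho\varepsilon/\sqrt n$, its complexity is at most $C\rho\varepsilon\sqrt{c/n}\,\log^{3/2}(en)$. Apply (4) with $T=N^c$. ∎

#### A.3.3 Proof of Theorem 1

We may assume $\rho LR\le Mn$, since otherwise the bound exceeds $M$. Fix samples $D,D'$, and let $Q$ be the convex hull of their $2n$ instances. Apply Lemma 1 with $s_0=R/n$, so that $J=\log(en)$.

**Step 1: Gaussian width.** A linear functional attains its maximum on $Q$ at one of the instances. Therefore $\mathfrak G(Q\cup\{0\})\le R\sqrt{2\log(2n+1)}$. Let $V_1=L\operatorname{conv}(\Psi(Q)\cup-\Psi(Q))$. By symmetry of the Gaussian process and (T1),
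$$\begin{aligned}\mathfrak G(V_1)&=L\,\mathbb E\sup_{z\in Q}|G_{\Psi(z)}|\le L\|\Psi(0)\|+2L\,\mathbb E\sup_{z\in Q\cup\{0\}}G_{\Psi(z)-\Psi(0)}\\&\le4JLR+8JLR\sqrt{2\log(2n+1)}\le CW,\end{aligned}$$
where $W=LRJ^{3/2}$. By (T2), $\sqrt{\log\mathcal N(V_1,\varepsilon)}\le CW/\varepsilon$.

**Step 2: Covering the classifiers.** A component of a member of $\mathcal F(Q^\eta,L)$ equals $\langle v,\Phi(\cdot)\rangle$, where $v=\sum_kw_k(\Psi(z_k)+\Psi_0(z_k))$. Let $V$ be the set of these vectors. If $z_k'$ is the point of $Q$ nearest to $z_k$, then $\sum_kw_k\Psi(z_k')$ lies in $V_1$ and is within $4JL(\eta+R/n)$ of $v$. Thus
$$\mathcal N\big(V,\ \varepsilon+4JL(\eta+R/n)\big)\le\mathcal N(V_1,\varepsilon).$$

**Step 3: Choice of radius.** Lemma 2 gives
$$\widehat{\mathfrak R}_D(\ell\circ\mathcal F(Q^\eta,L))\le\frac{C\Gamma}{\sqrt n}\Big(\rho\varepsilon+\frac{MW}\varepsilon+\rho L\eta J+\frac{\rho LRJ}n\Big).$$
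Take $\varepsilon=\sqrt{MW/\rho}$. The first two terms sum to $2\sqrt{M\rho LR}\,J^{3/4}$. The last is at most $2\sqrt{M\rho LR}$, because $\rho LR\le Mn$ and $J\le2\sqrt n$. This holds for all $D,D'$, so Lemma 3 completes the proof. ∎

#### A.3.4 Proof of Theorem 2

Translate so that $0\in\mathcal X$, and put $R_0=\sup_{\mathcal X}\|x\|\le2R$. The case $R_0=0$ is trivial. Every component is bounded by $2LR$ on $\mathcal X$, so we may assume $B\le2LR$, and hence $B\le\sqrt{2BLR}$.

Let $h=\sum_kw_k\|\cdot-z_k\|$ be a component, and put $S=\sum_kw_k$ and $u=\sum_kw_k\psi(z_k)$. By (3),
$$h(x)=S\|x\|+h(0)-\langle u,\psi(x)\rangle.\tag{5}$$
Evaluate (5) at $z_k\in\mathcal X$, multiply by $w_k$, and sum. This gives
$$\|u\|^2=2Sh(0)-\sum_kw_kh(z_k)\le3LB.$$
Since $\|\psi(x)\|^2=2\|x\|\le4R$, (5) also gives $|S|R_0\le2B+\sqrt{12BLR}$. Therefore $h=\langle v,\Phi'(\cdot)\rangle$ with $\|v\|\le C\sqrt{BLR}$, where
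$$\Phi'(x)=\tfrac1{\sqrt3}\big(\|x\|/R_0,\ 1,\ \psi(x)/\sqrt{4R}\big)$$
has norm at most 1. Apply Lemma 2 with a single ball, and then Lemma 3. ∎

### A.4 Tightness and Consistency for LIFT

The lower bounds use the following observations.

- If $x$ takes at most $K/2$ values, the optimal clustering cost on each side is zero. By (K2), every observed value is then a prototype for every label.
- The function $f=0$ has $\mathcal R(f)=\widehat{\mathcal R}_D(f)$, so the supremum defining the gap is nonnegative.
- In every Hamming Loss construction we take $y=(\sigma,\dots,\sigma)$, where $\sigma$ is a uniform sign independent of $x$, and $f=(h,\dots,h)$. Then

$$\mathcal R(f)-\widehat{\mathcal R}_D(f)=\frac1n\sum_i\sigma_i\operatorname{clip}(h(x_i)).\tag{6}$$

We use the notation of Lemma 4 and write $\xi_t=\operatorname{sign}Y_t$, with $\operatorname{sign}0=0$.

#### A.4.1 Proof of Theorem 3

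**Step 1: The instances.** Put $m=\lfloor\Lambda\sqrt K/4\rfloor$ and $q=\lfloor K/(2m)\rfloor$. For large $K_0$,
$$m\ge\max\{2,\Lambda\sqrt K/8\},\qquad K/4\le mq\le K/2,\qquad q\ge K^{1/4}.$$
Let $\mathcal X=\operatorname{conv}\{e_1,\dots,e_m\}$. For each $a\in[m]$, choose a group of $q$ distinct points of $\mathcal X$ within distance $\tau$ of $e_a$, where $\tau>0$ is fixed below. Let $x$ be uniform on these $mq$ points.

As $mq\le n/2$, any given $t$ points are all unobserved with probability at most $e^{-2t}$. Let $\mathcal E$ be the event that every group has at least $q/2$ observed points. A union bound gives $\mathbb P(\mathcal E^c)\le m2^qe^{-q}\le2^{-9}$ for large $K_0$.

**Step 2: Interpolation.** Given $v\in[-\frac12,\frac12]^m$, put
$$\omega_a=\frac1{\sqrt2}\Big(\frac{\sum_bv_b}{m-1}-v_a\Big),\qquad h_v(x)=\sum_a\omega_a\|x-e_a\|.$$
Direct calculation gives $h_v(e_a)=v_a$, $\omega_a^2\le9/8$ and $\sqrt2\,|\sum_a\omega_a|\le1$. For $x\in\mathcal X$, we have $0\le\sqrt{1+\|x\|^2}-\|x-e_a\|\le2\langle x,e_a\rangle$. Hence $|h_v|\le1+3/\sqrt2<4$ on $\mathcal X$.

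On $\mathcal E$, divide $\omega_a$ equally among the observed points of group $a$, all of which are prototypes. The resulting weights satisfy
$$\|w\|_2^2\le\frac{9m}{4q}\le\frac{9m^2}K\le\Lambda^2.$$
The resulting function differs from $h_v$ by at most $\tau\Lambda\sqrt K$ everywhere, and from $v_a$ by at most $2\tau\Lambda\sqrt K$ on group $a$. For small $\tau$ it is bounded by 4. Treating its values as exactly $v_a$ changes $\mathcal R-\widehat{\mathcal R}_D$ by at most $4\tau\Lambda\sqrt K$.

**Step 3: Hamming Loss.** Let the cells be the $m$ groups, and take $v_a=\xi_a/2$. Then (6) equals $Z/2$. By Lemma 4, the gap is at least $\sqrt{m/n}/32-4\tau\Lambda\sqrt K$.

**Step 4: Subset Loss.** For $c=1$ this is Step 3. Otherwise, index $2\lfloor c/2\rfloor$ labels by pairs $(l,s)$ with $l\le\lfloor c/2\rfloor$ and $s=\pm1$. Let exactly one label $(l,\sigma)$ be relevant, chosen uniformly and independently of $x$. The cells are the pairs $(a,l)$, so $T=m\lfloor c/2\rfloor\ge mc/3$.

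On group $a$, give $f_{(l,s)}$ the value $-\frac14+\frac14s\,\xi_{(a,l)}\in[-\frac12,0]$. Set any remaining component to zero. Irrelevant labels have base loss at most $\frac12$, and the relevant label has base loss at least $\frac12$. The Subset Loss is therefore $\frac34-\frac14\sigma\xi_{(a,l)}$. Its expectation is $\frac34$ and its empirical mean is $\frac34-Z/4$. By Lemma 4, the gap is at least $\min\{1,\sqrt{T/n}\}/64-4\tau\Lambda\sqrt K$.

Taking $\tau$ sufficiently small proves both parts. ∎

#### A.4.2 Proof of Corollary 1

The ratio rule produces at most $n$ prototypes per label, so Theorem 1 with $L=\Lambda\sqrt n$ gives the upper bound.

For the lower bound, use the Hamming Loss construction above with $K=2\lfloor rn/4\rfloor$. With probability at least $1-2e^{-n/8}$, both sides contain at least $n/4$ examples and so receive at least $K/2$ centers. For large $n$, the intersection of this event with $\mathcal E$ has probability at least $1-2^{-8}$. Steps 2 and 3 apply to that intersection unchanged. ∎

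#### A.4.3 Proof of Theorem 4

**Part 1.** Put $m=\lceil\eta^2\Lambda^2K\rceil$. Let $x=0$ with probability $\frac12$, and $x=e_a$ with probability $1/(2m)$ for each $a\in[m]$. The cells are the points $e_a$. Let $\mathcal E$ be the event that $0$ is observed, which has probability $1-2^{-n}$.

Put $u=m^{-1/2}\sum_a\xi_ae_a$, so that $\|u\|\le1$. On $\mathcal E$, the points $\pm\eta u$ lie in $Q_D^\eta$. Placing $K/2$ prototypes at each, with weights $\mp\Lambda/\sqrt K$, gives
$$h(x)=\frac{\Lambda\sqrt K}2\big(\|x+\eta u\|-\|x-\eta u\|\big).$$
Then $h(0)=0$, and
$$h(e_a)=\frac{2\eta\Lambda\sqrt{K/m}\;\xi_a}{\|e_a+\eta u\|+\|e_a-\eta u\|}.$$
The denominator is at most 4. Hence (6) is at least $\gamma Z$, where $\gamma=\frac12\eta\Lambda\sqrt{K/m}\le\frac12$. By Lemma 4, the gap is at least $\gamma\min\{1,\sqrt{m/n}\}/16$.

If $m\le n$, this equals $\eta\Lambda\sqrt{K/n}/32$. If $m>n$, then $m\ge2$, so $\eta^2\Lambda^2K\ge m/2$ and $\gamma\ge1/\sqrt8$.

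**Part 2.** Let $m$ be a power of two with $K/120<m\le K/60$, and let $H$ be an $m\times m$ Hadamard matrix. Let $x$ be uniform on an orthonormal basis $\{e_a,e_b^+,e_b^-:a,b\in[m]\}$ of $\mathbb R^{3m}$. Define
$$N(x)=\max\Big\{\|x\|,\ \frac{1+\theta}{\sqrt2}\max_{a,b}\big|\langle x,e_a-e_b^{H_{ab}}\rangle\big|\Big\}.$$
This is a norm with $\|x\|\le N(x)\le(1+\theta)\|x\|$. The value $N(e_a-e_b^s)$ is $\sqrt2(1+\theta)$ if $s=H_{ab}$ and $\sqrt2$ otherwise. Thus
$$N(e_a-e_b^+)-N(e_a-e_b^-)=\sqrt2\,\theta H_{ab}.$$

The cells are the points $e_a$, so $p=1/3$. Let $O$ be the set of $b$ for which both $e_b^+$ and $e_b^-$ are observed. Since $n\ge60m$, we have $\mathbb E|O^c|\le2e^{-20}m$. For $b\in O$, give the prototypes $e_b^\pm$ the weights $\pm(H^\top\xi)_b/(2\sqrt2\,m)$, and give all other prototypes weight zero. Then $\|w\|_2^2\le\frac14$.

Since $HH^\top=mI$, the vector $\mathbf h=(h(e_a))_a$ satisfies
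$$\big\|\mathbf h-\tfrac\theta2\xi\big\|^2=\frac{\theta^2}{4m}\sum_{b\notin O}(H^\top\xi)_b^2.$$
Given the instances, the $\xi_a$ are independent, symmetric and bounded by 1. The right side therefore has expectation at most $\frac{\theta^2}4\cdot2e^{-20}m$.

The function $h$ does not depend on the signs of examples located at the points $e_b^\pm$, so those examples contribute zero to the expectation of (6). Since $\operatorname{clip}$ is 1-Lipschitz and fixes $\theta\xi_a/2$, the other examples contribute at least
$$\tfrac\theta2Z-\tfrac1n\|Y\|\,\big\|\mathbf h-\tfrac\theta2\xi\big\|.$$
By $\mathbb E\|Y\|^2\le n$, Cauchy–Schwarz and Lemma 4, the gap is at least $\frac\theta2\big(\frac18-\sqrt2\,e^{-10}\big)\sqrt{m/n}$. ∎

#### A.4.4 Proof of Theorem 5

Hamming risk is an average over labels, so it suffices to treat one label. We may assume that both of its values have positive probability. Then $K\le n$, and $K\to\infty$ almost surely. Let $(\hat w,\hat b)$ minimize (1), and let $\hat h$ be the corresponding function. Below, $\mathcal R$ and $\widehat{\mathcal R}_D$ denote hinge risks, and $\bar h$ is the projection of $\hat h$ onto $[-1,1]$. Such clipping is standard [Steinwart and Christmann, 2008]. Implicit constants may depend on $d$, $R$ and $\lambda$.

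**Step 1: Estimation.** Comparison with $(w,b)=(0,0)$ gives $\|\hat w\|_2^2\le2\lambda n$, so $\|\hat w\|_1\le\sqrt{2\lambda}\,n$. Also $|\hat b|\le2R\|\hat w\|_1+1$. Otherwise all fitted values would have the sign of $\hat b$ and modulus greater than 1, and slightly reducing $|\hat b|$ would decrease (1), since both classes are present.

By (3), $\|x-z\|=\langle\Phi''(x),\Psi''(z)\rangle$, where
$$\Phi''(x)=\tfrac12\big(\|x\|/R,\ 1,\ -\psi(x)/\sqrt R\big),\qquad\Psi''(z)=2\big(R,\ \|z\|,\ \sqrt R\,\psi(z)\big).$$
On $\mathbb B$ we have $\|\Phi''\|\le1$ and $\|\Psi''(z)-\Psi''(z')\|^2\le16R\|z-z'\|$. The vector $(0,2,0)$ represents the constant function 1. Let $T$ consist of $\Psi''(\mathbb B)$, this vector, and their negatives. Then $\mathcal N(T,\varepsilon)=O(\varepsilon^{-2d})$, and $\hat h$ is represented by a vector in the deterministic set $V_n=An\operatorname{conv}T$, for a constant $A$.

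By (T7), $\sqrt{\log\mathcal N(V_n,\varepsilon)}=O((n/\varepsilon)^{d/(d+1)})$. Apply Lemmas 2 and 3 with $\varepsilon=n^{d/(2d+1)}$ to the loss $\min\{2,(1-t)_+\}$. This loss is at most the hinge loss, and it equals the hinge loss of the clipped prediction. Therefore
$$\mathcal R(\bar h)\le\widehat{\mathcal R}_D(\hat h)+O_{\mathbb P}\big(n^{-1/(4d+2)}\big).\tag{7}$$

**Step 2: Density.** Let $S$ be the compact support of the distribution of $x$. Suppose a finite signed measure $\nu$ on $S$ annihilates the constant function and all $\|\cdot-z\|$ with $z\in S$. Let $\hat\nu$ be its Fourier transform. The integral representation in A.3.1, Fubini's theorem and $\nu(S)=0$ give
$$0=\iint\|x-z\|\,d\nu(x)\,d\nu(z)=-\int_0^\infty\mathbb E_g|\hat\nu(g/s)|^2\,ds.$$
Hence $\nu=0$. By the Hahn–Banach and Riesz theorems, these functions span a dense subspace of $C(S)$, and hence of $L_1$ of the distribution of $x$.

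Let $\mathcal R^*$ be the least hinge risk of a measurable function, which is attained by a bounded function. For any $\alpha>0$ there is thus a finite sum $h^*=b+\sum_la_l\|\cdot-z_l\|$, with $z_l\in S$, such that $\mathcal R(h^*)\le\mathcal R^*+\alpha$.

**Step 3: Approximation by prototypes.** Since $\mathbb B$ is compact and $K\to\infty$, (K2) implies that the total clustering cost is $o(n)$ almost surely. Fix $t>0$. If no prototype lies within $2t$ of $z_l$, that cost is at least $t^2\,\#\{i:\|x_i-z_l\|\le t\}$. This grows linearly in $n$, because $z_l\in S$. The distance from each $z_l$ to its nearest prototype therefore tends to zero almost surely.

Replace each $z_l$ in $h^*$ by its nearest prototype, obtaining $h_n$. Then $h_n\to h^*$ uniformly, and the weights of $h_n$ have norm at most $\sum_l|a_l|$. By optimality in (1) and the law of large numbers,
$$\widehat{\mathcal R}_D(\hat h)\le\widehat{\mathcal R}_D(h_n)+\frac{(\sum_l|a_l|)^2}{2\lambda n}\longrightarrow\mathcal R(h^*)\le\mathcal R^*+\alpha.$$
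Since $\alpha$ is arbitrary, (7) shows that $\mathcal R(\bar h)\to\mathcal R^*$ in probability. Clipping preserves signs, and excess 0/1 risk is at most excess hinge risk [Zhang, 2004]. This proves the theorem. ∎
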